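# On mesh independence of Newton's method started on a composite mesh

Claude

*Autonomous unpublished manuscript*

**Summary.** Mesh independence of Newton-type methods is usually derived from bounds on the linearized operator and its Hölder constant that are uniform in the mesh. We dispense with these bounds for monotone quasilinear systems $-\operatorname{div}A(x,\nabla u)=g$ with $p$-growth, piecewise smooth coefficients and bounded load. The discretization is by linear finite elements on sufficiently fine nested quasi-uniform meshes, in dimension at most three. The nonlinear problem is first solved on a composite mesh with $o(N)$ of the $N$ unknowns. In the uniformly elliptic case, Newton's method started from this solution converges with R-order two from its first step, with no regularity assumption on the solution. For the scalar $p$-Laplacian with an almost everywhere nonzero load, each cycle of one composite solve and one linear fine-mesh solve gains a fixed power of the mesh size. If $p>2$ and the load has a positive lower bound, a number of cycles depending only on $p$ reaches the region where Newton's method converges superlinearly. An example shows that a uniform coarse mesh cannot replace the composite one.

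*Keywords:* Newton methods, mesh independence, two-level methods, composite meshes, quasilinear systems, $p$-Laplacian

*AMS classification:* 65H10, 65N30, 65N55

## 1. Introduction

Axelsson [2] proved two mesh independence results. His Theorem 4.2 bounds, uniformly in the mesh, the number of steps taken by a globalized inexact Newton method before it converges superlinearly. It assumes uniform bounds for the Newton correction in terms of the residual and for the Hölder constant of the derivative $F'$. His Theorem 2.4 estimates the error after one Newton correction of a coarse solution, under a smoothness assumption on the linearization remainder. The examples in [2] include uniformly elliptic quasilinear equations and the $p$-Laplacian. For the former, the inverse inequality bounds the Lipschitz constant of $F'$ in the energy norm only by $O(h^{-d/2})$. For the latter, $F'$ also degenerates.

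The abstract principles in [1, 20] and the recent global result in [6] likewise rest on Lipschitz conditions for the derivative. Karátson [14] showed that, within a broad class of elliptic problems, the usual mesh-uniform quadratic estimate holds only for semilinear equations. For uniformly elliptic quasilinear problems, Egger, Engertsberger and Radu [12] obtain a mesh-independent linear rate, and quadratic convergence in a mesh-dependent ball. With a radius of order $h^{d/2}$, this allows $O(\log(1/h))$ steps before the quadratic phase. The two-level theories [3, 21, 22] require smoothness and a nondegenerate linearization. For the $p$-Laplacian there are algebraic convergence rates [10], Newton counts that are polynomial in $N$ [16] or, under further hypotheses, polylogarithmic [17], and local quadratic convergence with constants that may depend on the discretization [8].

Here we obtain a bounded number of fine-mesh steps without the uniform bounds of [2]. We use a composite space $W$ that keeps the fine mesh wherever a simple test on a coarse solution fails.

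The first main result, Theorem 4.3, concerns uniformly elliptic systems with piecewise smooth coefficients. Started from the solution in $W$, the unmodified Newton method satisfies
$$\|\nabla(u^k-u_h)\|_{L^2}\le h^{\,d/2+(2-d/2-\varepsilon)2^{k-1}},\qquad k\ge1,\quad d\le3,$$
on all sufficiently fine meshes. Re-entrant corners, material interfaces and interior singularities are allowed, and $\dim W=o(N)$. Suppose that the solution has some fractional smoothness and that the interfaces have Minkowski dimension below $d$. Then all linear systems needed to compute the starting vector together have $o(N)$ unknowns. By contrast, a start from the uniform mesh of size $2h$ can leave the error above $h^{1/2}$ for an unbounded number of steps (Theorem 5.1).

The second main result, Theorems 4.4 and 4.5, covers all $1<p<\infty$, including degenerate equations whose critical set has measure zero. A two-level cycle with one linear solve on the fine mesh gains a power of $h$, even if the discrete Jacobian is singular. For nondegenerate laws, and for the scalar $p$-Laplacian with $p>2$ and a load with a positive lower bound, Newton's method converges superlinearly after $k_0(p)$ cycles.

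The ingredients have well-known origins. Composite meshes are those of [18], and the coarse correction is Brandt's full approximation scheme [5]. Solving first for the strongly nonlinear unknowns is the idea of nonlinear elimination [15]. Local fine-mesh corrections appear in [22], and the duality argument follows the interior estimates of [19]. Lemma 3.1 is a discrete form of the excess decay argument of partial regularity theory [13]; Campanato methods for finite elements were developed in [11]. The new point is that these tools need to be used only on the regular part of the domain. The error of the composite solution on the remaining part is then of almost second order, whatever the singularities there.

The results are asymptotic in $h$, and lower-order terms are not treated. For $p\ne2$, as in Theorem 2.4 of [2], the coarse problems are solved exactly, and we estimate their size but not their cost.

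## 2. A two-level method on a composite mesh

Let $\Omega\subset\mathbf R^d$, $1\le d\le3$, be a bounded Lipschitz polyhedron. Let $1<p<\infty$, $V=W_0^{1,p}(\Omega;\mathbf R^m)$ and $g\in L^\infty$. We seek $u\in V$ with
$$\langle F(u),\varphi\rangle:=\int_\Omega A(x,\nabla u)\cdot\nabla\varphi-g\cdot\varphi=0\quad\text{for all }\varphi\in V.$$
Fix $\mu\in\{0,1\}$, with $\mu=1$ if $p=2$, and put $\lambda=\lambda(\xi)=\mu+|\xi|$. Let $\Sigma\supset\partial\Omega$ be a compact set of measure zero, which contains the material interfaces.

We assume that $A$ is a Carathéodory function with $A(\cdot,0)\in L^{p/(p-1)}$. On $(\Omega\setminus\Sigma)\times\{\lambda>0\}$, both $A$ and $A'=\partial_\xi A$ are locally Lipschitz, and for some $L\ge1$
$$A'\zeta\cdot\zeta\ge L^{-1}\lambda^{p-2}|\zeta|^2,\qquad |A'|\le L\lambda^{p-2},\tag{A1}$$
$$|\partial_xA|\le L(1+\lambda)^{p-1},\quad|\partial_xA'|\le L\lambda^{p-2},\quad|\partial_\xi A'|\le L(\lambda^{p-2}+\lambda^{p-3}).\tag{A2}$$
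No symmetry is required. The uniformly elliptic case is $p=2$. The $p$-Laplacian, $A=|\xi|^{p-2}\xi$, has $\mu=0$.

### Standard estimates

Put $\mathcal V(\xi)=\lambda(\xi)^{(p-2)/2}\xi$, $\psi_a(t)=(a+t)^{p-2}t^2$, $\psi=\psi_1$ and $n=\max(2,p)$. By (A1) and the standard inequalities in [4, 9],
$$\begin{gathered}(A(x,\xi+\zeta)-A(x,\xi))\cdot\zeta\simeq|\mathcal V(\xi+\zeta)-\mathcal V(\xi)|^2\simeq\psi_{\lambda(\xi)}(|\zeta|),\\ |A(x,\xi+\zeta)-A(x,\xi)|\le C\psi_{\lambda(\xi)}(|\zeta|)/|\zeta|,\end{gathered}\tag{2.1}$$
with constants depending only on $p$ and $L$.

The function $\psi_a$ is convex, and $\psi_a(st)\le\max(s^2,s^p)\psi_a(t)$. Distinguishing whether $t\le\eta\theta s$ or not, we obtain Young's inequality
$$\theta^{n-1}t\,\psi_a(s)/s\le\eta\,\theta^n\psi_a(s)+\eta^{1-n}\psi_a(t),\qquad0<\eta,\theta\le1.\tag{2.2}$$
For $\theta=1$, rescaling $t$ moves the small factor to $\psi_a(t)$ instead.

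We write
$$\mathcal D(v,w)=\|\mathcal V(\nabla v)-\mathcal V(\nabla w)\|_{L^2(\Omega)},\qquad\|v\|_S=\|\nabla v\|_{L^2(S)},\qquad\|v\|=\|v\|_\Omega .$$
For $p=2$ we have $\mathcal D(v,w)=\|v-w\|$. In general, $\mathcal D(v,w)\le C\|\nabla(v-w)\|_{L^p}^{\min(1,p/2)}$ on bounded subsets of $V$.

Every closed subspace $X\subset V$ has a unique Galerkin solution $u_X$, and these solutions are uniformly bounded in $V$. Inequalities (2.1) and (2.2) give Céa's estimate
$$\mathcal D(u_Y,u_X)\le C\inf_{w\in X}\mathcal D(u_Y,w),\qquad X\subset Y\subset V.\tag{2.3}$$

### Composite spaces

Let $\mathcal T_h$, $h=2^{-j}$, be nested conforming simplicial meshes whose closed elements have diameter at most $h$ and contain a ball of radius $c_0h$. Let $V_h\subset V$ be the piecewise linear space, with dimension $N$, nodal interpolation $I_h$ and Galerkin solution $u_h$. Pointwise statements about gradients refer to points off the element boundaries. The open $r$-neighbourhood of a set $S$ is denoted by $S^r$, and the mean value over $S$ by $\operatorname{avg}_S$.

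For $H\ge h$ and a union $K$ of elements of $\mathcal T_H$, set
$$X=X(K)=\{v\in V_h:\ v\text{ is affine on each }T\in\mathcal T_H\text{ with }T\subset K\}.$$
Thus $V_H\subset X\subset V_h$ and $X(\emptyset)=V_h$. Let $I_Xf$ be the $\mathcal T_h$-piecewise linear function equal to $I_Hf$ at the fine nodes in $K$ and to $f$ at the other fine nodes.

The operator $I_X$ reproduces $X$ and affine functions. On $T\in\mathcal T_H$ it depends only on $f|_T$, and
$$\|\nabla I_Xf\|_{L^\infty(T)}\le\frac Ch\sup_T|f|,\qquad\|\nabla(v-I_Xv)\|_{L^\infty(T)}\le C\frac Hh\operatorname*{osc}_T\nabla v\quad(v\in V_h).\tag{2.4}$$
Moreover, $I_Xv=v$ on coarse elements that do not meet $K$.

Let $q\ge\max(3,p)$, $\Gamma\ge2$ and $\rho>0$. Let $H$ be the largest mesh parameter not exceeding $\Gamma h$, and let $\bar u\in V_H$ satisfy $\mathcal D(\bar u,u_H)\le h$. Call $T\in\mathcal T_H$ *regular* if its barycentre $x_T$ and the matrix $\xi_T=\nabla\bar u|_T$ satisfy
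$$\operatorname{dist}(x_T,\Sigma)>\rho,\qquad\Gamma^{-1}\le\lambda(\xi_T)\le\Gamma,\qquad\operatorname{avg}_{B(x_T,\rho)}|\mathcal V(\nabla\bar u)-\mathcal V(\xi_T)|^2\le\Gamma^{-q}.\tag{2.5}$$
Let $K$ be the union of the regular elements and put $W=X(K)$. We call $W$ *$q$-admissible* if
$$\rho\le\Gamma^{-q},\qquad h\le\rho^q,\qquad\mathcal D(u,\bar u)^2\le\rho^{d+1}.\tag{2.6}$$
Then $H<\rho/10$. Put $K_j=K^{j\rho/10}$ for $j=1,2,3$, and let $Z$ consist of the functions in $V_h$ supported in $K_2$.

### The two-level cycle

Given $u^0\in W$, perform the following steps for $k=0,1,\dots$

(a) Find $w\in W$ with $\langle F(w),\varphi\rangle=\langle F(I_Wu^k)-F(u^k),\varphi\rangle$ for all $\varphi\in W$. Put $v=u^k+w-I_Wu^k$.

(b) Find $\delta\in Z$ with $\langle F'(v)\delta,\varphi\rangle=-\langle F(v),\varphi\rangle$ for all $\varphi\in Z$. Put $u^{k+1}=v+\delta$.

Step (a) is the original problem on $W$ with a changed load, and for $k=0$ it gives $v=u_W$. Step (b) uses $A'$ only on $K_2$.

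To bound $\dim W$ we use one of two conditions.

**(N)** $\lambda(\nabla u)>0$ almost everywhere.

**(Q)** For some $s\in(0,1)$ we have $u\in W^{1+s,p}(\Omega)$ and $|\Sigma^t|+|\{\lambda(\nabla u)<t\}|\le Ct^s$ for $0<t<1$.

Condition (N) is automatic when $\mu=1$. It also holds for the scalar $p$-Laplacian if $g\ne0$ almost everywhere. Indeed, for $g\in L^2_{\rm loc}$ the flux $|\nabla u|^{p-2}\nabla u$ belongs to $W^{1,2}_{\rm loc}$ [7], so its divergence vanishes almost everywhere on its zero set.

**Lemma 2.1.** *Fix $q$. Under* (N), *the parameters can be chosen for all small $h$ so that $W$ is $q$-admissible and $\dim W=o(N)$. Under* (Q), *suitable powers $\rho=h^{c_1}$, $\Gamma=h^{-c_2}$ give a $q$-admissible space with $\dim W=O(N^{1-c})$ for some $c>0$.*

*Proof.* A function in $W$ is determined by its values at the coarse nodes and at the fine nodes outside $K$. Hence $\dim W\le C(\Gamma^{-d}+|\Omega\setminus K|)N$. Put $Y=\mathcal V(\nabla u)\in L^2$ and
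$$\omega(\rho)^2=\rho^{-d}\iint_{x,y\in\Omega,\ |x-y|<2\rho}|Y(x)-Y(y)|^2 .$$
Then $\omega(\rho)\to0$ as $\rho\to0$. Multiply the averages in (2.5) by $|T|$ and sum over the elements passing the first test. The sum is at most $C(\omega(\rho)^2+\mathcal D(u,\bar u)^2)$. Chebyshev's inequality, applied to the second and third tests, therefore gives
$$|\Omega\setminus K|\le|\Sigma^{2\rho}|+C\Gamma^{-p}+|\{\lambda(\nabla u)<4/\Gamma\}|+C\Gamma^q\big(\omega(\rho)^2+\mathcal D(u,\bar u)^2\big).\tag{2.7}$$

For fixed $\Gamma$, choose $\rho\le\Gamma^{-q}$ with $|\Sigma^{2\rho}|+\Gamma^q\omega(\rho)^2\le1/\Gamma$. Then (2.6) holds for all small $h$. Letting $\Gamma\to\infty$ slowly enough proves the first assertion.

Under (Q), put $s'=s\min(1,p/2)$. Then $\omega(\rho)\le C\rho^{s'}$ and $\mathcal D(u,\bar u)\le CH^{s'}$. Take $0<c_1<\min(1/q,\,s'/(d+1))$ and $c_2=c_1s'/q$. Then (2.6) holds for small $h$, and every term in (2.7) is bounded by a positive power of $h$. □

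## 3. Interior estimates for finite element solutions

In this section $0<\beta<1$, $\Gamma\ge2$, $h\le H\le\Gamma h$, and $X$ is any composite space. We write $P\lesssim Q$ for $P\le\Gamma^CQ$. The exponent $C$, and the numbers $q_0,q_1$ below, depend only on $\beta,p,d,m,c_0$. Define
$$|f|_{\beta,S}=\sup_S|f|+\sup_{x,y\in S}\frac{|f(x)-f(y)|}{(|x-y|+H)^\beta}.$$

**Lemma 3.1.** *There is $q_0$ with the following property. Let $B_0=B(x_0,R_0)\subset\Omega$, and let $a(x,\xi)$ be a Carathéodory function, differentiable in $\xi$ for $|\xi-\xi_0|\le1/\Gamma$. Suppose that for these $\xi$, for $x,y\in B_0$ and for all $\zeta$,*
$$(a(x,\xi+\zeta)-a(x,\xi))\cdot\zeta\ge\frac{\psi(|\zeta|)}\Gamma,\qquad|a(x,\xi+\zeta)-a(x,\xi)|\le\Gamma\frac{\psi(|\zeta|)}{|\zeta|},\tag{3.1}$$
$$|a(x,\xi+\zeta)-a(y,\xi)-a'(y,\xi)\zeta|\le\Gamma\big[\psi(|\zeta|)+(|x-y|+H)^\beta\big].\tag{3.2}$$
*Let $|g|\le\Gamma$, and let $v\in X$ satisfy $\int a(x,\nabla v)\cdot\nabla\varphi=\int g\cdot\varphi$ for all $\varphi\in X$ supported in $B_0$. If*
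$$2H\le R_0\le\Gamma^{-q_0}\quad\text{and}\quad\operatorname{avg}_{B_0}\psi(|\nabla v-\xi_0|)\le\Gamma^{-q_0},$$
*then for $x,y\in B(x_0,R_0/2)$,*
$$|\nabla v(x)-\xi_0|\le1/\Gamma,\qquad|\nabla v(x)-\nabla v(y)|\le\big((|x-y|+H)/R_0\big)^\beta .$$

*Proof.* Write $B_r=B(y,r)$. The exponents hidden in $\lesssim$ will not depend on $q_0$.

*Step 1: a Caccioppoli inequality.* Let $r\ge H$ and $B_{3r}\subset B_0$. Let $l$ be affine with gradient $\xi$, where $|\xi-\xi_0|\le1/\Gamma$, and put $z=v-l$. We claim that
$$\operatorname{avg}_{B_r}\psi(|\nabla z|)\lesssim\operatorname{avg}_{B_{3r}}\psi(|z|/r)+r^{2\beta}.\tag{3.3}$$

Take a cutoff $0\le\theta\le1$ with $\theta=1$ on $B_r$, $\theta=0$ outside $B_{2r}$ and $|\nabla\theta|\le1/r$. Then $\varphi=I_X(\theta^nz)$ is supported in $B_{3r}$. For a coarse element $T$ meeting $B_{2r}$, put $\theta_T=\max_T\theta$ and $m_T=r^{-1}\operatorname{avg}_T|z|$. On $T$ we have $\varphi-\theta_T^nz=I_X((\theta^n-\theta_T^n)z)$. By (2.4) and the inverse inequality $\sup_T|z|\lesssim\operatorname{avg}_T|z|$,
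$$|\nabla\varphi-\theta_T^n\nabla z|\lesssim\theta_T^{n-1}m_T .$$

Since $\int a(y,\xi)\cdot\nabla\varphi=0$, the equation, (3.2) with $\zeta=0$ and Poincaré's inequality give
$$\int\big(a(x,\xi+\nabla z)-a(x,\xi)\big)\cdot\nabla\varphi\lesssim r^\beta\int|\nabla\varphi|.$$
With (3.1) this yields
$$\sum_T\int_T\theta_T^n\psi(|\nabla z|)\lesssim\sum_T\int_T\Big[\theta_T^{n-1}m_T\frac{\psi(|\nabla z|)}{|\nabla z|}+r^\beta\big(\theta_T^n|\nabla z|+m_T\big)\Big].$$
Apply (2.2) to the first term on the right. To the others apply $r^\beta t\le\eta\psi(t)+Cr^{2\beta}/\eta$, which holds for all $t\ge0$ when $r^\beta\le\eta/C$. With $\eta$ a fixed negative power of $\Gamma$ and $q_0$ large, the gradient terms are absorbed on the left. Jensen's inequality for $\psi(m_T)$ now gives (3.3).

*Step 2: decay.* We find fixed negative powers $\vartheta\le\tau$ of $\Gamma$, with $\tau^\beta\le1/32$, such that the following holds. If $B_R\subset B_0$, $|\xi-\xi_0|\le1/(2\Gamma)$ and
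$$\operatorname{avg}_{B_R}\psi(|\nabla v-\xi|)\le E^2,\qquad E\le\vartheta,\qquad H\le\vartheta R,\qquad R^\beta\le\vartheta E,\tag{3.4}$$
then there is $\xi'$ with
$$|\xi'-\xi|\lesssim E,\qquad\operatorname{avg}_{B_{\tau R}}\psi(|\nabla v-\xi'|)\le\tau^{2\beta}E^2.\tag{3.5}$$
In this step the hidden exponents do not depend on $\tau$ or $\vartheta$.

Let $z=v-l$ have mean zero on $B_R$, where $l$ is affine with gradient $\xi$. Jensen's inequality gives $\operatorname{avg}_{B_R}|\nabla z|\le CE$. By (3.1), $b_0=a'(y,\xi)$ has norm at most $\Gamma$ and coercivity constant at least $1/\Gamma$. For $\varphi\in C_c^\infty(B_{R/2})$, test the equation with $I_H\varphi\in X$. By (3.2),
$$\big|\operatorname{avg}_{B_R}b_0\nabla z\cdot\nabla\varphi\big|\lesssim EH\|\nabla^2\varphi\|_\infty+(E^2+R^\beta)\|\nabla\varphi\|_\infty .$$
Consequently $\hat z(x)=z(y+Rx)/R$ satisfies
$$\Big|\int b_0\nabla\hat z\cdot\nabla\varphi\Big|\lesssim\vartheta E\,\|\varphi\|_{C^2},\qquad\varphi\in C_c^\infty(B(0,1/2)).$$

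Let $\hat z_\ell$ be the mollification of $\hat z$ at scale $\ell=\tau^{d+3}$, and require $\vartheta\le\ell^{d+4}$. Then
$$\|\hat z_\ell\|_{L^1(B(0,1/4))}+\|\operatorname{div}b_0\nabla\hat z_\ell\|_{C^2(B(0,1/4))}\lesssim E .$$
The interior estimate for elliptic systems with constant coefficients gives $\|\hat z_\ell\|_{C^2(B(0,1/8))}\lesssim E$. Its constant is polynomial in the ellipticity ratio, because it follows from finitely many energy estimates, Sobolev embedding and interpolation.

Let $l'$ be the first-order Taylor polynomial of $\hat z_\ell$ at $0$, and put $\xi'=\xi+\nabla l'$. Then $|\xi'-\xi|\lesssim E$, so $|\xi'-\xi_0|\le1/\Gamma$ for small $\vartheta$. Jensen's inequality gives $\int_{B(0,1/8)}\psi(|\hat z-\hat z_\ell|/\ell)\le CE^2$. Hence
$$\operatorname{avg}_{B(0,3\tau)}\psi(|\hat z-l'|/\tau)\lesssim\tau^{-d}(\ell/\tau)E^2+\tau^2E^2=2\tau^2E^2 .$$
By (3.3) and $R^\beta\le\tau E$, the average in (3.5) is at most $\Gamma^C\tau^2E^2$. Choose $\tau$ with $\Gamma^C\tau^{2-2\beta}\le1$, and then choose $\vartheta$. This proves (3.5).

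*Step 3: iteration.* Fix $y\in B(x_0,R_0/2)$. Put $r_j=\tau^jR_0/2$ and $E_j=\tau^{\beta j}\Gamma^{-\beta q_0/4}$. Let $J$ be the first index with $H>\vartheta r_J$, so that $H\le r_J\lesssim h$.

For large $q_0$, Step 2 applies successively for $j<J$, starting from $\xi_0$. It gives matrices $\xi_j$ with
$$|\xi_{j+1}-\xi_j|\lesssim E_j\quad(j<J),\qquad\operatorname{avg}_{B_{r_j}}\psi(|\nabla v-\xi_j|)\le E_j^2\quad(j\le J).$$
The $\xi_j$ remain within $1/(2\Gamma)$ of $\xi_0$, since $\sum_jE_j\le2E_0$.

The fine element containing $y$ fills a fraction at least $\Gamma^{-C}$ of $B_{r_J}$. Thus $|\nabla v(y)-\xi_J|\lesssim E_J$, and so $|\nabla v(y)-\xi_j|\lesssim E_j$ for all $j\le J$. It follows that $|\nabla v(y)-\xi_0|\lesssim E_0$ and
$$\operatorname{avg}_{B(y,r)}|\nabla v-\nabla v(y)|\lesssim E_0(r/R_0)^\beta,\qquad H\le r\le R_0/2 .$$
Take $r=|x-y|+H$. If $r\le R_0/2$, average over $B(x,r)\cap B(y,r)$; otherwise compare both values with $\xi_0$. In either case $|\nabla v(x)-\nabla v(y)|\lesssim E_0(r/R_0)^\beta$. A large $q_0$ gives both assertions. □

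**Lemma 3.2.** *There is $q_1$ with the following property. Let $S^r\subset\Omega$, where $r\ge1/\Gamma$, and let $H\le\Gamma^{-q_1}$. Suppose that $b(x)\zeta\cdot\zeta\ge|\zeta|^2/\Gamma$ on $S^r$ and $|b|_{\beta,S^r}\le\Gamma$. If $v\in X$ satisfies $\int(b\nabla v+f)\cdot\nabla\varphi=0$ for all $\varphi\in X$ supported in $S^r$, then*
$$|\nabla v|_{\beta,S}\lesssim\|v\|_{S^r}+|f|_{\beta,S^r}.$$

*Proof.* By linearity we may normalize the right side to a fixed, sufficiently small power of $\Gamma$. The law $a(x,\xi)=b(x)\xi+f(x)$ satisfies (3.1) and (3.2) with $p=2$, $\xi_0=0$ and a fixed power $\Gamma_1$ of $\Gamma$. Apply Lemma 3.1 on the balls of radius $R_0=\Gamma_1^{-q_0}\le r$ centred in $S$. Pairs of points at distance at least $R_0/2$ are covered by the bound on $|\nabla v|$. □

## 4. Mesh-independent convergence

Fix $0<\varepsilon\le1/10$ and put $\beta=1-\varepsilon/4$. **All statements in this section assume (A1), (A2) and that $W$ is $q$-admissible with $q\ge q_*$.** The number $q_*$ depends only on $\varepsilon$, $c_0$ and the data of the problem. Lemma 2.1 provides such spaces for all small $h$.

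From now on $P\lesssim Q$ means $P\le\rho^{-C}Q$, with $C$ independent of $h,\rho,\Gamma,q$ and the iteration index. Since $\rho^{-C}\le h^{-C/q}$, the choice of $q_*$ makes each such factor smaller than any prescribed negative power of $h$.

**Lemma 4.1.** *On $K_3$ we have $1/(2\Gamma)\le\lambda(\nabla u_h+\zeta)\le2\Gamma$ for $|\zeta|\le1/(4\Gamma)$. With $b_*=A'(\cdot,\nabla u_h)$,*
$$|\nabla u_h|_{\beta,K_3}+|b_*|_{\beta,K_3}\lesssim1.\tag{4.1}$$
*Furthermore,*
$$\mathcal D(u_W,u_h)+\|u_W-u_h\|_{K_3}\lesssim h^\beta,\qquad\|\nabla(u_W-u_h)\|_{L^\infty(K_2)}\lesssim h^{2\beta-1}.\tag{4.2}$$

*Proof.* Let $T$ be regular. On $B(x_T,\rho)$, the law $A$ satisfies (3.1) and (3.2) with $\xi_0=\xi_T$ and a fixed power $\Gamma_1\ge4\Gamma$ of $\Gamma$. Indeed, (3.1) follows from (2.1). For (3.2) with $x=y$, use Taylor's formula if $|\zeta|\le1/(4\Gamma)$, and (2.1) otherwise. By (A2), changing the point costs at most $\Gamma^C|x-y|(1+|\zeta|)$, and $|\zeta|\le1+C\psi(|\zeta|)$.

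Let $v$ be $u_h$ or $u_W$. Since $\bar u\in W\subset V_h$, (2.3) gives $\mathcal D(v,\bar u)\le C\mathcal D(u,\bar u)$. By (2.1), (2.5) and (2.6),
$$\operatorname{avg}_{B(x_T,\rho)}\psi(|\nabla v-\xi_T|)\le\Gamma^{C-q}.$$
Lemma 3.1 therefore applies to both functions. On $B(x_T,\rho/2)$ their gradients lie within $1/(4\Gamma)$ of $\xi_T$ and satisfy the Hölder estimate.

Any two points of $K_3$ at distance less than $\rho/10$ lie in one such ball. This proves the first assertion and (4.1). It also shows that, with $e=u_W-u_h$, the coefficient
$$\bar b=\int_0^1A'(\cdot,\nabla u_h+t\nabla e)\,dt$$
has coercivity constant at least $\rho^C$ on $K_3$ and satisfies $|\bar b|_{\beta,K_3}\lesssim1$.

By (2.4) and (4.1), the function $z=u_h-I_Wu_h$ is supported in $K_1$ and satisfies $|\nabla z|\lesssim h^\beta$. Céa's estimate gives $\mathcal D(u_W,u_h)\lesssim h^\beta$. Since $|\nabla e|\le1$ on $K_3$, also $\|e\|_{K_3}\lesssim h^\beta$.

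Finally, $e+z\in W$ satisfies
$$\int\big(\bar b\nabla(e+z)-\bar b\nabla z\big)\cdot\nabla\varphi=0$$
for all $\varphi\in W$ supported in $K_3$. We have $|\bar b\nabla z|_{1-\beta,K_3}\lesssim H^{\beta-1}h^\beta\le h^{2\beta-1}$. Apply Lemma 3.2 with exponent $1-\beta$, with $S=K_2$, and with a fixed power of $1/\rho$ in place of $\Gamma$. This gives the last estimate. □

We record two consequences. First, for $x\in K_3$ and $|\xi-\nabla u_h(x)|\le1/(4\Gamma)$, the norm, the inverse coercivity constant and the Lipschitz constant of $A'(x,\xi)$ are all $\lesssim1$. Second, (2.1) applied on single fine elements shows that, for $v\in V_h$ with $\mathcal D(v,u_h)\le h^{7/4}$,
$$h^{d/2}\|\nabla(v-u_h)\|_{L^\infty(K_2)}+\|v-u_h\|_{K_2}\lesssim\mathcal D(v,u_h).\tag{4.3}$$
Here we have used $d\le3$.

The next lemma is the central estimate. Outside $K_2$ its proof uses only monotonicity.

**Lemma 4.2.** *Let $v\in V_h$, $e=v-u_h$ and $\sigma=\|\nabla e\|_{L^\infty(K_2)}\le1/(4\Gamma)$. Suppose that $\langle F(v),w\rangle=\int f\cdot\nabla w$ for all $w\in W$, where $f$ vanishes outside $K_1$. Put*
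$$\eta=(h^\beta+\sigma)\|e\|_{K_2}+\|f\|_{L^2}.$$
*Then*
$$\|\mathcal V(\nabla v)-\mathcal V(\nabla u_h)\|_{L^2(\Omega\setminus K_2)}\lesssim\eta.\tag{4.4}$$
*Step* (b) *is well defined at $v$. If $\eta\le h^{7/4}$, its result $v^+$ satisfies $\mathcal D(v^+,u_h)\lesssim\eta$.*

*Proof.* Define $e_0\in e+Z$ by
$$\int b_*\nabla\varphi\cdot\nabla e_0=0\quad\text{for all }\varphi\in Z.\tag{4.5}$$
Lemma 3.2, with $X=V_h$ and the transpose of $b_*$, gives $|\nabla e_0|_{\beta,K_1}\lesssim\|e_0\|_{K_2}$. By (2.4), $e_0-I_We_0$ is supported in $K_1$, and on $K_1$
$$|\nabla(e_0-I_We_0)|\lesssim h^\beta\|e_0\|_{K_2},\qquad|\nabla I_We_0|\lesssim\|e_0\|_{K_2}.$$

Put $\Theta=A(\cdot,\nabla v)-A(\cdot,\nabla u_h)$. On $K_2$ we have $\Theta=b_*\nabla e+r$ with $|r|\lesssim\sigma|\nabla e|$. The hypothesis on $F(v)$ yields
$$\int_\Omega\Theta\cdot\nabla e_0=\int_{K_1}\Theta\cdot\nabla(e_0-I_We_0)+\int_{K_1}f\cdot\nabla I_We_0\lesssim\eta\,\|e_0\|_{K_2}.$$
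On the other hand, $e-e_0\in Z$. Hence (4.5) gives
$$\int_\Omega\Theta\cdot\nabla e_0=\int_{\Omega\setminus K_2}\Theta\cdot\nabla e+\int_{K_2}b_*\nabla e_0\cdot\nabla e_0+\int_{K_2}r\cdot\nabla e_0 .$$
By (2.1), the first term on the right is comparable to the square of the left side of (4.4). The second is at least $\rho^C\|e_0\|_{K_2}^2$, and the modulus of the third is $\lesssim\eta\|e_0\|_{K_2}$. We conclude that $\|e_0\|_{K_2}\lesssim\eta$, and then (4.4) follows.

The form $F'(v)$ is coercive on $Z$, so step (b) is well defined. The error $e^+=v^+-u_h$ satisfies
$$\int A'(\cdot,\nabla v)\nabla e^+\cdot\nabla\varphi=\int\big(A'(\cdot,\nabla v)\nabla e-\Theta\big)\cdot\nabla\varphi,\qquad\varphi\in Z.$$
The modulus of the bracket is $\lesssim\sigma|\nabla e|$. Taking $\varphi=e^+-e_0\in Z$ gives
$$\|e^+\|_{K_2}\lesssim\|e_0\|_{K_2}+\sigma\|e\|_{K_2}\lesssim\eta .$$
If $\eta\le h^{7/4}$, the inverse inequality gives $|\nabla e^+|\le1$ on the fine elements contained in $K_2$. On all other elements $v^+=v$, so $|\nabla e^+|\le1$ throughout $K_2$. The last assertion now follows from (2.1) and (4.4). □

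We first treat the uniformly elliptic case, in which the composite space supplies only the starting vector. Let $\|\cdot\|_*$ be the norm on $V_h'$ dual to $\|\cdot\|$. Condition (4.6) below admits the classical Newton method. It also admits the method of [2, Section 3] in this norm, with forcing terms at most $\|F(u^k)\|_*$.

**Theorem 4.3.** *Let $p=2$, and let $u^0\in V_h$ satisfy $\|u^0-u_W\|\le h^2$. Suppose that $\delta^k,u^{k+1}\in V_h$ satisfy*
$$\|F(u^k)+F'(u^k)\delta^k\|_*\le\|F(u^k)\|_*^2,\qquad\|F(u^{k+1})\|_*\le\|F(u^k+\delta^k)\|_*\tag{4.6}$$
*for $k\ge0$. Then*
$$\|u^k-u_h\|\le h^{\,d/2+(2-d/2-\varepsilon)2^{k-1}}\qquad\text{for all }k\ge1 .$$
*For small $h$, the space $W$ can be chosen with $\dim W=o(N)$. Under* (Q), *$u^0$ can be computed, from arbitrary initial vectors bounded in $V$, by solving linear systems of total dimension $O(N^{1-c}\log N)$ for some $c>0$.*

*Proof.* Put $e^k=u^k-u_h$. By (A1), for all $v\in V_h$,
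$$L^{-1}\|v-u_h\|\le\|F(v)\|_*\le L\|v-u_h\|,\qquad\|F'(v)^{-1}\|\le L .$$
Since $A'$ is bounded and Lipschitz in $\xi$, (4.6) implies
$$\|e^{k+1}\|\le C\big\|\min(|\nabla e^k|,|\nabla e^k|^2)\big\|_{L^2}+C\|e^k\|^2.\tag{4.7}$$

Let $e=u_W-u_h$. By (4.2) and by (4.4) with $f=0$,
$$\big\|\min(|\nabla e|,|\nabla e|^2)\big\|_{L^2}\le\|e\|_{\Omega\setminus K_2}+\|\nabla e\|_{L^\infty(K_2)}\|e\|_{K_2}\lesssim h^{3\beta-1}.$$
The function $\min(t,t^2)$ is Lipschitz on $[0,\infty)$, and $\|e^0-e\|\le h^2$. Thus (4.7) gives $\|e^1\|\lesssim h^{3\beta-1}=h^{2-3\varepsilon/4}$.

For $k\ge1$, (4.7) and the inverse inequality give $\|e^{k+1}\|\le C_1h^{-d/2}\|e^k\|^2$ with $C_1\ge1$. The numbers $t_k=C_1h^{-d/2}\|e^k\|$ therefore satisfy $t_{k+1}\le t_k^2$ and $t_1\le h^{2-d/2-\varepsilon}$. This proves the estimate.

The bounds on $\dim W$ are those of Lemma 2.1. On $V_H$ or $W$, with Riesz map $J$, Zarantonello's iteration $w\mapsto w-L^{-3}J^{-1}F(w)$ contracts by the factor $(1-L^{-4})^{1/2}$. It produces $\bar u$ and then $u^0$ in $O(\log(1/h))$ steps, each of dimension at most $\dim W$. □

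We return to general $p$. The next theorem makes no assumption on the invertibility of $F'(u_h)$.

**Theorem 4.4.** *Let $1<p<\infty$. For every $u^0\in W$ the two-level cycles of Section 2 are well defined, and $E_k=\mathcal D(u^k,u_h)$ satisfies*
$$E_1\le h^{2-\varepsilon},\qquad E_{k+1}\le h^{-\varepsilon}\big(h+h^{-d/2}E_k\big)E_k\le h^{1/4}E_k\quad(k\ge1).$$
*For small $h$, the space $W$ can be chosen with $\dim W=o(N)$ under* (N), *and with $\dim W=O(N^{1-c})$, $c>0$, under* (Q).

*Proof.* In the first cycle $v=u_W$. Lemmas 4.1 and 4.2 give $E_1\lesssim h^{3\beta-1}$, and hence $E_1\le h^{2-\varepsilon}$.

Suppose that $k\ge1$ and $E_k\le h^{2-\varepsilon}$. Put $\kappa=h^\beta+h^{-d/2}E_k$ and $z=u^k-I_Wu^k$. By (2.4), (4.1) and (4.3), $z$ is supported in $K_1$ and $|\nabla z|\lesssim\kappa$. In particular, $\lambda(\nabla u^k)$ and $\lambda(\nabla I_Wu^k)$ agree within a factor of two everywhere. Since $v-u^k=w-I_Wu^k$, (2.1) shows that $\mathcal D(w,I_Wu^k)\simeq\mathcal D(v,u^k)$.

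Test step (a) with $v-u^k\in W$ and use Young's inequality with $a=\lambda(\nabla u^k)$. This gives
$$\mathcal D(v,u^k)^2\le C\,|\langle F(u^k)-F(u_h),v-u^k\rangle|\le\tfrac12\mathcal D(v,u^k)^2+CE_k^2 .$$
Hence $\mathcal D(v,u_h)\le CE_k$. By (4.3), $\|v-u_h\|_{K_2}\lesssim E_k$ and $\|\nabla(v-u_h)\|_{L^\infty(K_2)}\lesssim\kappa$.

Step (a) also says that $\langle F(v),\varphi\rangle=\int f\cdot\nabla\varphi$ for $\varphi\in W$, where
$$f=\big[A(\cdot,\nabla v)-A(\cdot,\nabla u^k)\big]-\big[A(\cdot,\nabla v-\nabla z)-A(\cdot,\nabla u^k-\nabla z)\big].$$
This field vanishes outside $K_1$. On $K_1$ all four arguments lie within $1/(4\Gamma)$ of $\nabla u_h$. Therefore $|f|\lesssim|\nabla z|\,|\nabla(v-u^k)|$, and so $\|f\|_{L^2}\lesssim\kappa E_k$.

Lemma 4.2 now gives $E_{k+1}\lesssim\kappa E_k$, which implies the stated recursion. Its factor is at most $2h^{1/2-2\varepsilon}\le h^{1/4}$, so the induction continues. The last assertion is Lemma 2.1. □

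A bounded number of cycles thus reaches any prescribed power of $h$. This compensates for constants that grow polynomially under refinement.

**Theorem 4.5.** *Assume one of the following.*

(i) *$\mu=1$ and $1<p<\infty$. Put $\gamma=1$.*

(ii) *$\mu=0$, $p>2$, $m=1$, $A(\cdot,0)=0$ and $g\ge g_0>0$. Put $\gamma=\min(1,p-2)$.*

*There is $k_0$, depending only on $p$, such that the following holds for all small $h$. If $k_0$ two-level cycles are followed by classical Newton steps on $V_h$, these steps are well defined and*
$$\|u^{k_0+j}-u_h\|\le h^{(1+\gamma)^j},\qquad j\ge0 .$$

*Proof.* We show that for some $M=M(p)\ge2$ and all small $h$,
$$\langle F'(u_h)v,v\rangle\ge h^M\|v\|^2\qquad(v\in V_h),\tag{4.8}$$
$$\|F'(v)-F'(w)\|\le h^{-M}\|v-w\|^\gamma\qquad(\|v-u_h\|,\|w-u_h\|\le h^M).\tag{4.9}$$

The inverse inequality gives $|\nabla u_h|\le Ch^{-d/p}$. In case (i), this and (A1) imply (4.8). In case (ii), test the discrete equation with $I_h|v|$. Since $I_h|v|\ge|v|$ and $|\nabla I_h|v||\le C|\nabla v|$,
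$$g_0\int|v|\le C\int|\nabla u_h|^{p-1}|\nabla v|\le C\|\nabla u_h\|_{L^p}^{p/2}\langle F'(u_h)v,v\rangle^{1/2}.$$
Together with $\|v\|\le Ch^{-1-d/2}\int|v|$, this proves (4.8).

In both cases, (A1) and (A2) give
$$|A'(x,\xi)-A'(x,\zeta)|\le C(1+|\xi|)^p|\xi-\zeta|^\gamma\qquad\text{for }|\xi-\zeta|\le1 .$$
In case (ii), one uses (A2) if $|\xi-\zeta|<|\xi|/2$ and (A1) otherwise. The inverse inequality then yields (4.9).

Put $t(v)=h^{-3M/\gamma}\|v-u_h\|$. If $t(v)\le h$, then (4.8) and (4.9) give $\|F'(v)^{-1}\|\le2h^{-M}$. The Newton iterate $v^+$ thus satisfies $\|v^+-u_h\|\le2h^{-2M}\|v-u_h\|^{1+\gamma}$, and hence $t(v^+)\le t(v)^{1+\gamma}$.

It remains to reach $t\le h$. Theorem 4.4 gives $E_k\le h^{k/4}$. On each fine element we therefore have $\psi_a(|\nabla(u^k-u_h)|)\le Ch^{k/2-d}$, where $a=\lambda(\nabla u_h)\le Ch^{-d/p}$. Now $\psi_a(s)\ge s^p$ for $p\ge2$, and $\psi_a(s)\ge(a+1)^{p-2}\min(s,1)^2$ for $p<2$. Hence $t(u^{k_0})\le h$ for a suitable $k_0(p)$ and all small $h$. □

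## 5. A uniform coarse mesh does not suffice

We show that Theorem 4.3 fails if $u_W$ is replaced by the solution on the next coarser uniform mesh. The example allows any step lengths and any number of earlier search directions. It thus includes the method of [2] with exact Newton directions.

**Theorem 5.1.** *There are a problem with $d=m=1$ and $p=2$ satisfying* (A1), (A2) *and* (Q), *a constant $c>0$, and a sequence $h\to0$ with the following property. Let $u^0=u_{2h}$ and*
$$u^{j+1}\in u^0+\operatorname{span}\{\delta^0,\dots,\delta^j\},\qquad\delta^i=-F'(u^i)^{-1}F(u^i)\in V_h .$$
*Then $\|u^j-u_h\|\ge h^{1/2}$ for all $j\le c\log(1/h)/\log\log(1/h)$.*

*Proof.* Take $\Omega=(0,1)$, uniform dyadic meshes and $g=0$. For $k\ge1$ put $\nu=k^2+1$ and $Y_k=\{1-i/(4\nu):0\le i<\nu\}$. A *pattern* $E$ is a nonempty union of at most $k$ of the intervals $[i/(4k),(i+1)/(4k)]$, $0\le i<4k$, extended with period one.

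*The laws.* For a pattern $E$, the function $\zeta(t)=(1-4k\operatorname{dist}(t,E))_+$ has mean $\bar\zeta\le1/2$. Hence $\omega(t)=\int_0^t(\zeta-\bar\zeta)/(1-\bar\zeta)$ is periodic, with $|\omega|\le1/2$, $|\omega'|\le1$, $|\omega''|\le8k$, and $\omega'=1$ on $E$.

Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le1$. For $y\in Y_k$ define
$$\phi(t)=(1/y-1)\chi(t-\log k)\,\omega(t),\qquad a(\xi)=\xi\exp\phi(\log|\xi|).$$
Then $a$ is odd and $a(\xi)=\xi$ for $|\xi|\le k$. From $|\phi|\le1/6$, $|\phi'|\le1/2$ and $|\phi''|\le Ck$ we get $1/3\le a'\le2$ and $|a''|\le C$, uniformly in $k$. Moreover,
$$a(\xi)/a'(\xi)=y\xi\qquad\text{if }|\xi|\ge8k\text{ and }\log|\xi|\in E.\tag{5.1}$$

*The problem.* Let $M_k$ be the smallest power of two not less than $8k(8\nu)^k$. There are at most $\nu16^k\le M_k$ pairs $(y,E)$. Assign to each pair an interval of length $l_k=M_k^{-4}$, called a cell of level $k$. Place all cells consecutively from $0$, in order of increasing level. They are dyadic intervals of total length less than one.

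On each cell of level $k$, let $u$ be the symmetric hat function with slopes $\pm M_k$, and put $A(x,\xi)=a(\xi-u'(x))$ with the law of that cell. Elsewhere put $u=0$ and $A(x,\xi)=\xi$. Let $\Sigma$ be the closure of the set consisting of $0$, $1$ and the endpoints and midpoints of the cells.

The level-$k$ part of $u'$ has $L^2$ norm at most $l_k^{1/8}$ and is piecewise constant on the mesh of size $l_k/2$. Hence $u\in H^{1+s}$ for $s<1/8$. Also
$$|\Sigma^t|\le Ct+C\sum_kM_k\min(t,l_k)\le Ct^{1/2}.$$
Thus (A1), (A2) and (Q) hold, and $u$ is the solution.

*The iteration.* Let $h=l_k/2$. Since the laws are odd, the flux $A(x,0)$ has mean zero on every cell. It follows that $u_h$ is the sum of the hats of levels at most $k$, and $u_{2h}$ is the sum of those of levels below $k$.

Suppose that an iterate differs from $u_h$ only by hats on the cells of level $k$, with slopes $(t,-t)$ depending on the cell. Its Newton direction then has the same form, with $t$ replaced by $-a(t)/a'(t)$. All iterates therefore have this form, and initially $t=-M_k$ on every cell.

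Write $u^{j+1}=u^0+\sum_{i\le j}\alpha_{ji}\delta^i$, and define polynomials by
$$P_0=1,\qquad P_{j+1}(y)=1-y\sum_{i\le j}\alpha_{ji}P_i(y).$$
Then $\deg P_j\le j$ and $P_j(0)=1$. For $j\le k$, Lagrange interpolation at any $k+1$ points $y_i$ of $Y_k$ gives
$$1\le\max_i|P_j(y_i)|\sum_{i=0}^k\frac{(4\nu)^k}{i!\,(k-i)!}\le(8\nu)^k\max_i|P_j(y_i)| .$$
So each of $P_1,\dots,P_k$ has modulus below $(8\nu)^{-k}$ at no more than $k$ points of $Y_k$. Since $\nu>k^2$, some $y\in Y_k$ satisfies $M_k|P_j(y)|\ge8k$ for all $j\le k$.

Choose a pattern $E$ containing the $k$ numbers $\log(M_k|P_j(y)|)$, $0\le j<k$. By (5.1) and induction, the error of $u^j$ on the cell $(y,E)$ has $t=-M_kP_j(y)$ for $j\le k$. Hence $\|u^j-u_h\|\ge l_k^{1/2}\ge h^{1/2}$ for these $j$. Since $\log(1/h)\le Ck\log(k+1)$, the theorem follows. □

## Conclusions

For the quasilinear problems considered here, the conclusion of Axelsson's mesh independence theorem can fail, even after a start from the next coarser uniform mesh. A composite space with $o(N)$ unknowns restores it on all sufficiently fine meshes. In the uniformly elliptic case, one composite solve is enough for Newton's method to converge with R-order two from its first step. For nondegenerate $p$-growth, and for the scalar $p$-Laplacian with $p>2$ and a load with a positive lower bound, a number of two-level cycles depending only on $p$ is enough. The exponent $c$ in the bound for $\dim W$ has not been optimized, and the cost of the composite problems for $p\ne2$ remains to be estimated.
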